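# Exact Belief Propagation over Long Horizons: Optimal Polynomial Degree and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stochastic system is modeled by a polynomial transition density, the distribution of every future state, its *belief*, can be computed exactly. The beliefs of the model may still drift away from those of the system. *How large a model, and how much data, keep them within $\varepsilon$ for $K$ steps?* We answer both questions up to constants for $s$-Hölder transition densities on $[0,1]^n$, $0<s\le1$, with no mixing or positivity assumption. For $K\ge\varepsilon^{-2}$, the necessary and sufficient degree is $\varepsilon^{-1/s}\log K$. For every $K$, the necessary and sufficient number of observed transitions is
$$\varepsilon^{-2-2n/s}+\frac K{\varepsilon^2}+\frac{\sqrt K}{\varepsilon}\Big(\frac K\varepsilon\Big)^{n/(4s)}.$$
One learner attains both bounds. The construction also gives a model with $O(\varepsilon^{-n/s})$ discrete states whose beliefs stay $\varepsilon$-accurate forever.

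## 1 Introduction

A learned model of a stochastic system is fitted to single transitions and then used to predict many steps ahead. Errors arise both in fitting the model and in propagating beliefs through it. Amorese and Lahijanian (2025) removed the second source. Their Bernstein normalizing flows (BNFs) are universal polynomial models whose beliefs are computed exactly, with memory that does not grow in time.

Universality, however, concerns a single transition. The usual way to reach $K$ steps is to ask for one-step error $\varepsilon/K$. For an $s$-Hölder density in dimension $n$, this costs degree $(K/\varepsilon)^{1/s}$ and $(K/\varepsilon)^{2+2n/s}$ observations, so the horizon inherits the curse of dimensionality. This raises the question: *what does a long horizon really cost a model with exact belief propagation?*

The cost turns out to be much smaller. A Hölder transition density lets the chain restart, with constant probability at each step, from one of finitely many distributions. Only errors in the passage between these restarts accumulate. Such errors can be compensated in the model, and they can be estimated far more accurately than the density itself.

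We make three contributions.

1. Every Hölder kernel has a finite-state model, of the size ordinarily used for one step, that is accurate at **all** horizons (Theorem 1).
2. The optimal polynomial degree is $\varepsilon^{-1/s}\log K$ (Theorem 2). The original BNF architecture also achieves logarithmic dependence on $K$ (Theorem 3).
3. We determine the sample complexity without logarithmic gaps (Theorem 4). Its exponent in $K$ is $\max\{1,\frac12+\frac n{4s}\}$.

For example, a Lipschitz system in the plane needs order $\varepsilon^{-6}+K\varepsilon^{-2}$ observations, in place of $(K/\varepsilon)^6$. Up to a constant, $\varepsilon^{-4}$ steps need no more data than one.

### Related Work

Amorese and Lahijanian (2025, 2026) develop exact propagation with BNFs and with sum-of-squares forms. We address the accuracy of the propagated beliefs relative to the true system.

Formal abstractions come with error bounds that generally grow with the horizon (Abate et al. 2010; Soudjani and Abate 2015). Infinite-horizon and stationary approximations are available under ergodicity assumptions (Kontoyiannis and Meyn 2009; Hervé and Ledoux 2019). For finite chains, small entrywise *relative* errors give mixing-free bounds on stationary laws and accumulated rewards (O'Cinneide 1993; Zhang, Ji, and Du 2022). A Hölder density with zeros need not have any such relative approximation on a grid or by a polynomial.

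Estimation of the transition density itself is well studied (Sart 2014; Xu 2026). Bensimon, Kontorovich, and Wolfer (2026) give mixing-free guarantees for finite chains under a divergence between path laws. For bounded $K$, the third term of our sample bound corresponds to the classical rate $N^{-4s/(4s+n)}$ for quadratic and bilinear functionals (Bickel and Ritov 1988; Robins et al. 2008, 2009).

Several of our tools are borrowed. The restart construction is the splitting of Nummelin (1978) and Athreya and Ney (1978). The potential in Lemma 2 adapts the pairwise potential of Braverman et al. (2014). The degree lower bound uses a Logvinenko–Sereda type argument (see Kovrijkine 2001). Our estimator builds on doubly robust expansions (Kallus and Uehara 2020) and higher-order corrections (Robins et al. 2008), and the random-sign lower bound adapts Robins et al. (2009). The main new ingredients are the compensation identity behind Lemma 3 and the rare-event variance bound of Lemma 4.

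**Notation.** Let $\mathbb U=[0,1]^n$, let $|x|$ be the maximum norm, and let $\langle f,g\rangle=\int fg$. A kernel $A$ acts on functions as $Af$ and on densities as $fA$. The product $AB$ means $A$ followed by $B$. The norm $\|A\|=\sup_{\|f\|_\infty\le1}\|Af\|_\infty$ is the largest total variation ($L^1$) norm of a row. The constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on $n,s,L$, and $\varepsilon$ is always smaller than such a constant. Auxiliary symbols are local to each proof.

## 2 Problem Formulation

We work on $\mathbb U$. The coordinate change used by BNFs maps the state space into this box and preserves $L^1$ distances. Our assumption is on the transformed density.

**Definition 1 (Hölder dynamics).** For $0<s\le1$ and $L>0$, let $\mathcal H$ be the set of Markov kernels $P(x,dy)=p(x,y)\,dy$ on $\mathbb U$ with
$$|p(x,y)-p(x',y')|\le L\big(|x-x'|^s+|y-y'|^s\big).$$

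These densities are at most $1+L$. The chain may be periodic, reducible, or arbitrarily slow to mix.

**Definition 2 (Polynomial model).** A *degree-$d$ model* is a Markov kernel $Q$ whose density is a polynomial of degree at most $d$ in each coordinate of $(x,y)$.

After the first step, each belief of such a model has $(d+1)^n$ Bernstein coefficients. One fixed matrix updates them, and probabilities of rectangles are exact polynomial integrals. We measure accuracy by
$$\operatorname{err}_K(Q,P)=\max_{1\le k\le K}\|Q^k-P^k\|.$$
This covers all initial beliefs and all events at each time. An $L^1$ error in the initial belief simply adds to it.

### Challenges

The identity
$$Q^k-P^k=\sum_{t<k}Q^{k-1-t}(Q-P)P^t\tag{1}$$
gives $\operatorname{err}_K\le K\|Q-P\|$, and errors can really accumulate. Suppose the states the system visits are finely interleaved with states from which it could escape. Averaging over a grid cell joins the two sets, and the model eventually loses all its mass through a passage that the system never uses.

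**Problem 1.** Determine the following two quantities.

- The least degree $d^\star(\varepsilon,K)$ for which every $P\in\mathcal H$ has a model with $\operatorname{err}_K\le\varepsilon$.
- The least sample size $N^\star(\varepsilon,K)$ for which some learner outputs a Markov kernel $\hat Q$ with $\sup_{P\in\mathcal H}\mathbb E\operatorname{err}_K(\hat Q,P)\le\varepsilon$. The data are independent pairs $(X,X')$, with $X$ uniform on $\mathbb U$ and $X'\sim P(X,\cdot)$.

### Approach Overview

To build the model, we first lower the density until smoothing cannot create false transitions. We then restore the removed mass after advancing it in time. To learn, we estimate the transitions between restarts accurately and everything else only to accuracy $\varepsilon$. The proofs are collected in the Appendix.

## 3 Preliminaries

### Regeneration

Let $C_1,\dots,C_r$ be the cells of the coarsest dyadic grid whose side $h$ satisfies $2Lh^s\le1/4$. Write $\iota(x)$ for the index of the cell containing $x$, and $\nu_i$ for the uniform law on $C_i$. Put $\gamma=1/(4r)$. A map $\sigma:[r]\to[r]$ is *admissible* if $p$ has average at least $3/4$ on each $C_i\times C_{\sigma(i)}$.

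**Lemma 1.** Every $P\in\mathcal H$ has an admissible map, and every admissible map satisfies $P(x,\cdot)\ge2\gamma\,\nu_{\sigma(\iota(x))}$.

### Polynomial Inequalities

We use three classical facts about a univariate polynomial $g$ of degree at most $d$ (see Borwein and Erdélyi 1995). The constants $C_0$ and $C_1\ge2$ are absolute.

- **(P1)** $\sup_{[0,1]}|g|\le(d+1)^2\int_0^1|g|$.
- **(P2)** $|g(z)|\le e^{C_0d\varrho}\sup_{[0,1]}|g|$ for complex $z$ within distance $\varrho\le1/6$ of $[1/3,2/3]$.
- **(P3)** If $J'\subset J$ are intervals with $|J'|=|J|/4$, then $\sup_J|g|\le C_1^{d+1}|J'|^{-1}\int_{J'}|g|$.

### Hellinger Distance

Let $\mathsf h(u,v)=\|\sqrt u-\sqrt v\|_2$. For probability densities,
$$\|u-v\|_1\le2\mathsf h,\qquad \mathsf h^2\le\int\frac{(u-v)^2}{u+v}\le2\mathsf h^2.$$
If two chains start at the same state and their $l$-th transitions are within distance $\mathsf h_l$ from every state, their path laws satisfy $\mathsf h^2\le\sum_l\mathsf h_l^2$. Product laws are a special case. The distance between two Poisson processes is at most the distance between their intensities.

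## 4 Long-Horizon Distribution Modeling

Put $q=r!$. Advancing a prediction by $q$ steps has a summable effect, however slowly the chain mixes.

**Lemma 2.** For every $P\in\mathcal H$ and every bounded $f$,
$$\sum_{t\ge0}\|(P^q-I)P^tf\|_\infty\le C\|f\|_\infty.$$

This allows any one-sided approximation to be repaired for all time.

**Lemma 3 (Compensation).** Let $P\in\mathcal H$ and $0<b\le1/2$. Let $H$ be a Markov kernel with $(1-b)H\le P$. There is a Markov kernel $M$ with
$$\|M-I\|\le2b,\qquad\sup_k\|(MH)^k-P^k\|\le Cb.$$

### 4.1 Models for All Horizons

Call a Markov kernel $S$ a *$\delta$-blur* if the measure $dx\,S(x,dy)$ is symmetric and $S$ never moves a point farther than $\delta$.

**Theorem 1.** For every $P\in\mathcal H$ and every $\delta$-blur $S$ with $\delta\le c$, there is a Markov kernel $T$ such that
$$\sup_{k\ge1}\|(STS)^k-P^k\|\le C\delta^s.$$

If $S$ averages over the cells of a grid of side $\delta\asymp\varepsilon^{1/s}$, then $STS$ is a chain on those cells. Hence $O(\varepsilon^{-n/s})$ states suffice for all horizons at once.

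### 4.2 Polynomial Models

A polynomial kernel cannot have range $\delta$, but its tails can be exponentially small. The resulting logarithm is unavoidable. Below, $L_0$ is an absolute constant. Some such threshold is needed, since for $L<1$ every chain in $\mathcal H$ mixes uniformly.

**Theorem 2 (Optimal degree).** For all $K\ge1$, $d^\star(\varepsilon,K)\lesssim\varepsilon^{-1/s}\log(K/\varepsilon)$. If $L\ge L_0$ and $K\ge\varepsilon^{-2}$, then
$$d^\star(\varepsilon,K)\asymp\varepsilon^{-1/s}\log K.$$
The lower bound holds even if the model's density is polynomial only in $y$. It is witnessed by a kernel $P$ that does not depend on $K$.

**Remark 1.** The lower bound therefore covers composed flows (through their expanded degree), degree-raised BNFs, and the rational-factor forms of Amorese and Lahijanian (2026) with polynomial bases. None of them approximates this $P$ at all horizons.

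The models of Theorem 2 need not be triangular. A *conditional BNF* has density $\prod_l\pi_l(y_l\mid y_{<l},x)$, where each factor has non-negative Bernstein coefficients and integrates to one in $y_l$. This narrower class has the same dependence on $K$.

**Theorem 3.** Every $P\in\mathcal H$ has a conditional BNF of degree $O(\varepsilon^{-2-2/s}\log(K/\varepsilon))$ with $\operatorname{err}_K\le\varepsilon$.

## 5 Learning Procedure

Set
$$\kappa=n/s,\quad a=\sqrt{\varepsilon/K},\quad\eta=\varepsilon^2/K\le a^2,\quad D=a^{-\kappa},\quad\lambda=\log(1/a).$$
Suppose that
$$N\ge\varepsilon^{-2-2\kappa}+1/\eta+\sqrt{D/\eta}.\tag{2}$$
Divide the data into four parts of size $\lfloor N/4\rfloor$.

### 5.1 Reducing the Horizon

Use the first part to choose $\sigma(i)$ as the most frequent successor cell of $C_i$. By Hoeffding's inequality, $\sigma$ is admissible except with probability $Ce^{-cN}=O(\varepsilon)$. Condition on an admissible $\sigma$.

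Define kernels $A(x,\cdot)=\delta_{\iota(x)}$ and $B(i,\cdot)=\nu_{\sigma(i)}$. By Lemma 1,
$$P=\gamma AB+(1-\gamma)R$$
for a Markov kernel $R$. Its density $\rho$ satisfies $p/2\le\rho\le2p$ and is Hölder with constant $2L$ on each $C_i\times C_j$.

Toss $k$ independent coins with success probability $\gamma$. If $m$ of them succeed, let $t_0,\dots,t_m$ count the failures before, between, and after the successes. With the $r\times r$ stochastic matrices $G_t=BR^tA$,
$$P^k=\mathbb E_{\rm coins}\big[R^{t_0}A\,G_{t_1}\cdots G_{t_{m-1}}BR^{t_m}\big],\tag{3}$$
where the bracket means $R^k$ if $m=0$.

Outside the matrices $G_t$, the kernel $R$ is used only $O(1)$ times on average. For these uses, a histogram from the second part of the data is accurate enough.

### 5.2 Estimating the Transitions Between Restarts

Since $1/\gamma$ is a constant, we need $G_t$ only for $t\le t_{\max}=\lceil2\lambda/\gamma\rceil$. Its entries can be as small as $1/K$ and still matter, so the variance of their estimates must shrink with their size.

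**Lemma 4.** Assume (2). Each entry $\theta=G_t(i,j)$ with $t\le t_{\max}$ has an estimator $\hat\theta$, built from the third and fourth parts, with the following property. Outside an event of probability $a^2$ determined by the third part, the conditional means $\bar\theta$ and variances given that part all satisfy
$$\bar\theta\ge0,\qquad|\bar\theta-\theta|\lesssim t^3a^2,\qquad\operatorname{Var}\hat\theta\lesssim t^7\eta\,(\theta+a^2).$$

The learner substitutes these estimates into (3) and selects a kernel in $\mathcal H$ whose beliefs best match the result. It returns the polynomial model of that kernel from Theorem 2.

**Theorem 4 (Optimal sample size).** If $L\ge L_0$, then for all $K\ge1$,
$$N^\star(\varepsilon,K)\asymp\varepsilon^{-2-2n/s}+\frac K{\varepsilon^2}+\frac{\sqrt K}\varepsilon\Big(\frac K\varepsilon\Big)^{n/(4s)}.$$
For every $L$, the upper bound is attained by a learner whose output is a model of degree $O(\varepsilon^{-1/s}\log(K/\varepsilon))$. The lower bound holds for arbitrary estimators of $P,P^2,\dots,P^K$.

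**Remark 2.** Requiring exact belief propagation thus costs at most a constant factor in data, compared with any other way of predicting beliefs.

## 6 Conclusion

For Hölder dynamics, accurate beliefs over $K$ steps require a polynomial degree only logarithmic in $K$, and the data cost of the horizon adds to the cost of learning one step. Both statements are sharp and need no mixing assumption.

The results have limits. They cover $s\le1$ and uniformly sampled inputs. The constant in Lemma 2 grows very quickly with $L$ and $n$. The learner's selection step is a finite search that we do not claim is efficient. The optimal power of $\varepsilon$ for triangular BNFs remains open.

## A Appendix

### A.1 Proof of Lemma 1

For each $i$, the averages of $p$ on the sets $C_i\times C_j$ have mean one over $j$. So an admissible map exists. The oscillation of $p$ on each such set is at most $1/4$. Hence $p\ge1/2=2\gamma r$ on $C_i\times C_{\sigma(i)}$, while $\nu_{\sigma(i)}$ has density $r$ on $C_{\sigma(i)}$. ∎

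### A.2 Proof of Lemma 2

**Claim.** Let $W$ be a sub-Markov kernel on a space $Y$, let $F\subset Y$ be finite, and let $\beta>0$. Suppose that
$$W(i,\{i\})\ge\beta\quad(i\in F),\qquad W(y,Y\setminus F)\le1-\beta\quad(y\in Y).$$
Let $0\le f\le1$ and $v_t=W^tf$. Then, for every $y$, the variation $\sum_t|v_{t+1}(y)-v_t(y)|$ is bounded in terms of $\beta$ and $|F|$ alone.

We use induction on $|F|$. If $F$ is empty, then $0\le v_t\le(1-\beta)^t$ and the claim holds.

Otherwise we may assume $\sup_yW(y,Y)<1$. Indeed, we can replace $W$ by $\alpha W$ and $\beta$ by $\beta/2$, and let $\alpha\uparrow1$ using Fatou's lemma. Fix $i_0\in F$, and normalize $\sum_tW^t(i_0,\cdot)$ to a probability measure $\pi$. Then
$$\pi W\le\pi,\qquad\pi(Y\setminus F)=\pi W(Y\setminus F)\le1-\beta.$$
So some $i\in F$ has $\pi(\{i\})\ge\beta/|F|$. Define
$$\Phi_t=\iint\max\{v_t(y),v_t(y')\}\,\pi(dy)\pi(dy')\in[0,1].$$

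Draw $y,y'$ independently from $\pi$ and move them independently by $W$. Let $V,V'$ be the values of $v_t$ at the new points, with value zero for a killed point. Since $\pi W\le\pi$, we have $\Pr(V>z)\le\pi(v_t>z)$ for all $z\ge0$. Therefore $\mathbb E\max\{V,V'\}\le\Phi_t$.

By Jensen's inequality, the conditional mean of this maximum given $y,y'$ is at least $\max\{v_{t+1}(y),v_{t+1}(y')\}$. Given $y=y'=i$, the excess equals
$$\tfrac12\mathbb E|V-V'|\ge\tfrac\beta2\mathbb E|V-v_t(i)|\ge\tfrac\beta2|v_{t+1}(i)-v_t(i)|.$$
Thus $\Phi_t-\Phi_{t+1}\ge\frac\beta2\pi(\{i\})^2|v_{t+1}(i)-v_t(i)|$. The variation at $i$ is therefore at most $2|F|^2/\beta^3$.

Now let $W'$ be the restriction of $W$ to $Y\setminus\{i\}$. It satisfies the hypotheses with $F\setminus\{i\}$. If $\tau$ is the hitting time of $i$, then for $y\ne i$,
$$v_t(y)=(W')^tf(y)+\sum_{u=1}^t\Pr\nolimits_y(\tau=u)\,v_{t-u}(i).$$
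The first term has bounded variation by induction. The second is a mixture, of total weight at most one, of delayed copies of the sequence $v_t(i)$. Its variation is at most $1+2|F|^2/\beta^3$. This proves the claim.

Put $w_t=v_{t+1}-v_t$. From $w_{t+1}=Ww_t$ we get
$$\|w_{t+1}\|_\infty\le(1-\beta)\|w_t\|_\infty+\sum_{i\in F}|w_t(i)|.$$
Hence $\sum_t\|w_t\|_\infty$ is also bounded in terms of $\beta$ and $|F|$.

To apply this, take an admissible $\sigma$. Since $q=r!$, the map $\sigma^q$ fixes every point of its image $F$. Put $j(x)=\sigma^q(\iota(x))$ and $\beta=(2\gamma)^q$. Lemma 1 gives $P^q(x,\cdot)\ge\beta\nu_{j(x)}$.

Let $Y$ be the disjoint union of $\mathbb U$ and $F$. Define kernels $A'$ from $\mathbb U$ to $Y$ and $B'$ from $Y$ to $\mathbb U$ by
$$A'(x,\cdot)=\beta\delta_{j(x)}+P^q(x,\cdot)-\beta\nu_{j(x)},\qquad B'(i,\cdot)=\nu_i,\qquad B'(x,\cdot)=\delta_x.$$
Then $A'B'=P^q$, and $W=B'A'$ satisfies the hypotheses of the claim. Since $P^{q(m+1)}=A'W^mB'$, we obtain $\sum_m\|(P^q-I)P^{qm}f\|_\infty\le C$.

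The terms in the lemma are non-increasing in $t$, so summing over all $t$ costs at most a factor $q$. A general $f$ is handled through its positive and negative parts. ∎

### A.3 Proof of Lemma 3

Write $P=(1-b)H+bE$, where $E$ is a Markov kernel. Set
$$\Gamma=(I-bEP^{q-1})^{-1}=\sum_{m\ge0}b^m(EP^{q-1})^m,\qquad M=(1-b)\Gamma.$$
The kernel $M$ is Markov and dominates $(1-b)I$, so $\|M-I\|\le2b$. We have $MH=\Gamma(P-bE)$ and $P=\Gamma(P-bEP^q)$. Subtracting gives
$$MH-P=b\,\Gamma E\,(P^q-I).$$
Since $\|\Gamma E\|\le2$, identity (1) and Lemma 2 finish the proof. ∎

### A.4 Proof of Theorem 1

Let $b=L(2\delta)^s$, and obtain $P'$ by normalizing the rows of $(p-b)_+$. Each row has mass at least $1-b$ before normalization. If $|x-x'|\le2\delta$, then $(p(x',y)-b)_+\le p(x,y)$, and hence $(1-b)P'(x',\cdot)\le P(x,\cdot)$.

Consequently $(1-b)SP'\le P$ and $(1-b)S^2P'\le P$. The first inequality gives $\|SP'-P\|\le2b$. The second lets us apply Lemma 3 to $H=S^2P'$. With $T=P'M$,
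$$(STS)^k=SP'\,(MH)^{k-1}\,M\,S.$$
This is within $Cb$ of $P^kS$. By symmetry of $S$, the density of $PS(x,\cdot)$ at $y$ is $\int S(y,dz)\,p(x,z)$. Thus $\|P^kS-P^k\|\le\|PS-P\|\le L\delta^s$. ∎

### A.5 A Family of Hard Systems

Both lower bounds use the slabs
$$\mathsf A=\{x_1\le\tfrac16\},\qquad\mathsf Z=\{\tfrac13\le x_1\le\tfrac23\},\qquad\mathsf B=\{x_1\ge\tfrac56\}.$$
Let $\varphi_{\mathsf A},\varphi_{\mathsf B}$ be tent-shaped probability densities, depending on the first coordinate and supported in $\mathsf A$ and $\mathsf B$. Let $\alpha_{\mathsf A}$ equal one on $\mathsf A$, vanish for $x_1\ge1/3$, and be linear in between. Define $\alpha_{\mathsf B}$ symmetrically.

Take functions $w,z:\mathbb U\to[0,1]$ supported in $\mathsf Z$, with $s$-Hölder constant at most one. Put $\bar w=\int w$ and
$$p(x,y)=\alpha_{\mathsf A}(x)w(y)+\big(\alpha_{\mathsf B}(x)+z(x)\big)\varphi_{\mathsf B}(y)+\big(1-\bar w\alpha_{\mathsf A}(x)-\alpha_{\mathsf B}(x)-z(x)\big)\varphi_{\mathsf A}(y).\tag{4}$$
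This kernel belongs to $\mathcal H$ once $L$ is at least an absolute constant $L_0$.

From $\mathsf A$, the chain enters $\mathsf Z$ with density $w$ and otherwise stays in $\mathsf A$. From $x\in\mathsf Z$, it enters the absorbing set $\mathsf B$ with probability $z(x)$ and otherwise returns to $\mathsf A$. Fix a starting point $x^0\in\mathsf A$.

### A.6 Proof of Theorem 2

**Upper bound.** Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. On the unit sphere in $\mathbb R^3$, with its uniform probability measure, consider the symmetric Markov density
$$Z^{-1}\,\mathsf T_m(\xi\cdot\omega+\delta^2/2)^2,$$
where $Z$ is the normalizing constant. The square is at most one when $\|\xi-\omega\|_2\ge\delta$. It is at least $\frac14(1+\delta/\sqrt2)^{2m}$ on the cap $\xi\cdot\omega\ge1-\delta^2/4$, which has measure $\delta^2/8$. So a move longer than $\delta$ has probability at most $\zeta$, for some $m\lesssim\delta^{-1}\log(1/(\delta\zeta))$.

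The height $(1+\omega_3)/2$ of a uniform point is uniform on $[0,1]$. By rotational invariance, the kernel induces a symmetric Markov kernel on heights. Its density is obtained by substituting
$$\xi\cdot\omega=\xi_3\omega_3+\sqrt{(1-\xi_3^2)(1-\omega_3^2)}\cos\phi$$
and averaging over $\phi$. Odd powers of $\cos\phi$ average to zero, so this density is a polynomial of degree at most $2m$ in each variable.

Let $\tilde S$ be its $n$-fold product. Replacing every move longer than $\delta$ by staying in place gives a $\delta$-blur $S$ with $\|\tilde S-S\|\le2n\zeta$. Take $T$ from Theorem 1. Then $Q=\tilde ST\tilde S$ is a degree-$2m$ model, and (1) gives
$$\operatorname{err}_K(Q,P)\le C\delta^s+4nK\zeta.$$
Choose $\delta=c\varepsilon^{1/s}$ and $\zeta=\varepsilon/(8nK)$.

**Lower bound.** Choose $\delta\asymp\varepsilon^{1/s}$ such that $1/(3\delta)$ is an integer and $b=\delta^s/4\ge100\varepsilon$. Let $\psi$ be the triangle wave with period one, range $[-1,1]$ and $\psi(0)=0$. In (4), let $w$ and $z$ be the positive and negative parts of $b\,\psi(x_1/\delta)\mathbf 1_{\mathsf Z}(x)$.

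Since $wz=0$, the true chain started at $x^0$ never enters $\mathsf B$. Also $\bar w=b/12$, so at each time $k\ge1$ it lies in $\mathsf Z$ with probability at least $\bar w(1-\bar w)\ge7\varepsilon$.

Suppose $Q$ has degree at most $d$ in $y$ and $\operatorname{err}_K(Q,P)\le\varepsilon$. Run the $Q$-chain $(X_k)$ from $x^0$, and let $\tau$ be its hitting time of $\mathsf B$. We have $Q^K(x^0,\mathsf B)\le\varepsilon$, while $Q^j(x,\mathsf B)\ge1-\varepsilon$ for $x\in\mathsf B$ and $j\le K$. The strong Markov property gives $\Pr(\tau\le K)\le2\varepsilon$.

On $E=\{z\ge b/2\}$ we have $Q(x,\mathsf B)\ge b/2-\varepsilon\ge2\varepsilon$. Therefore
$$\sum_{k=1}^{K-1}\Pr(\tau\ge k,\ X_k\in E)\le1.$$
Choose $k$ whose term is at most $2/K$. Let $g$ be the density of the first coordinate of $X_k$ on the event $\{\tau\ge k\}$. This event depends only on earlier states, so $g$ is a non-negative polynomial of degree at most $d$. Identifying $E$ with its first projection,
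$$\int_0^1g\le1,\qquad\int_Eg\le\frac2K,\qquad\int_{1/3}^{2/3}g\ge7\varepsilon-\varepsilon-2\varepsilon\ge\varepsilon.$$

Set $m=\lceil\log K/(4\log C_1)\rceil$ and $\Lambda=C_1^{12+4/s}$. Suppose that $d\le(\log K)/(C_0\Lambda\delta)$. Divide $[1/3,2/3]$ into periods $J$ of length $\delta$. In each, $E\cap J$ is an interval of length $\delta/4$.

Let $g_J$ be the Taylor polynomial of $g$ of degree $m-1$ at the midpoint of $J$. Use (P1), (P2), and Cauchy's estimate on a disc of radius $\Lambda\delta\le1/6$. They give
$$\sup_J|g-g_J|\le(d+1)^2e^{C_0\Lambda d\delta}\Lambda^{-m}\le K^{1+1/s}\cdot K\cdot K^{-3-1/s}=\frac1K.$$
Here $(d+1)^2\le K^{1+1/s}$ because $K\ge\varepsilon^{-2}$ is large. Applying (P3) to $g_J$ yields
$$\int_Jg\le C_1^m\Big(4\int_{E\cap J}g+\frac{2\delta}K\Big).$$
Summing over $J$ gives $K^{-1/2}\le\varepsilon\le10C_1K^{-3/4}$, which is false for large $K$. Hence $d\gtrsim\varepsilon^{-1/s}\log K$. ∎

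### A.7 Proof of Theorem 3

By Theorem 1, there is a chain on a grid of side $\delta\asymp\varepsilon^{1/s}$ with error at most $\varepsilon$ at all times. Label its cells by multi-indices, and factor its transition matrix into conditional laws:
$$t(i,j)=\prod_lt_l(j_l\mid j_{<l},i).$$
Rows of neighboring cells are $O(\varepsilon)$ apart, because they approximate rows of $P$.

Put $w=\varepsilon\delta$, $\zeta=\varepsilon/K$ and $d=\lceil Cw^{-2}\log(1/\zeta)\rceil$. Define two random operations on one coordinate.

- *Read $u$.* Return the label of the grid interval containing $\mathrm{Bin}(d,u)/d$. Let $\chi_j(u)$ be the probability of label $j$.
- *Write $j$.* Draw $Z$ uniformly from interval $j$ with length $2w$ removed at each end. Draw $V\sim\mathrm{Bin}(d,Z)$, and return $Y\sim\mathrm{Beta}(V+1,d-V+1)$. Let $\beta_j$ be the density of $Y$.

Both $\chi_j$ and $\beta_j$ have non-negative Bernstein coefficients. Beta tails are binomial tails, so Hoeffding's inequality shows that each operation moves its real argument by less than $w$, except with probability $\zeta$. The map $Z\mapsto Y$ preserves Lebesgue measure, so $\beta_j\le1/(\delta-4w)$. Thus $\beta_j$ is within $O(\varepsilon)$ of the uniform density on interval $j$.

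Extend $\chi$ to multi-indices by products, and put
$$\pi_l(y_l\mid y_{<l},x)=\sum_{i,\,j_{\le l}}\chi_i(x)\,\chi_{j_{<l}}(y_{<l})\,t_l(j_l\mid j_{<l},i)\,\beta_{j_l}(y_l).$$
These factors define a conditional BNF. Each factor reads its inputs, draws a label, and writes it.

Over $K$ steps, except with probability $O(K\zeta)$, this process agrees with an ideal one in which every written coordinate is read correctly. In the ideal process the labels follow $t$ from the second step onward. Given the labels, the coordinates are independent with densities $\beta_{j_l}$.

In the first step, the factors may read different labels $i^1,\dots,i^n$ from the starting point. Except with probability $O(\zeta)$, each is equal or adjacent to the true label $i$. Replacing conditional laws one at a time gives
$$\Big\|\prod_lt_l(\cdot\mid\cdot,i^l)-t(i,\cdot)\Big\|_1\le2\sum_l\|t(i^l,\cdot)-t(i,\cdot)\|_1=O(\varepsilon).$$
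The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

### A.8 Proof of Lemma 4

Write $\theta=\langle\mu,R^tg\rangle$, where $\mu$ is the density of $\nu_{\sigma(i)}$ and $g=\mathbf 1_{C_j}$. For $t=0$ this number is known, so let $t\ge1$.

Let $\Pi_\alpha$ average over the cells of the coarsest dyadic grid whose side $h$ satisfies $h^s\le\alpha$. The density of this kernel is bounded by the number of cells, which is $O(\alpha^{-\kappa})$. Let $\operatorname{osc}_\alpha$ denote the largest oscillation on a cell. All grids below refine $\{C_i\}$, so
$$\begin{gathered}\|fR\|_\infty\lesssim\|f\|_1,\qquad\operatorname{osc}_\alpha(fR)+\operatorname{osc}_\alpha(Rf)\lesssim\alpha\|f\|_1,\\ |\langle f,f'\rangle-\langle f\Pi_\alpha,f'\rangle|\le\operatorname{osc}_\alpha f\cdot\operatorname{osc}_\alpha f'.\end{gathered}\tag{5}$$

A batch of observations with empirical measure $\hat p$ gives the signed measure
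$$\hat R=\big(\hat p-\gamma\,dx\,AB(x,dy)\big)/(1-\gamma),$$
whose mean is $\rho\,dx\,dy$. We substitute $\hat R$ for $R$ only where both variables are integrated against bounded functions.

**Step 1: Preliminary estimates from below.** Put $b=\lambda\sqrt a$. Divide the third part into $2t_{\max}$ batches. Starting from $\hat g_0=g$ and $\hat\mu_0=\mu$, and using a fresh batch each time, define
$$\hat g_u=(\Pi_b\hat R\hat g_{u-1}-C_*b)_+,\qquad\hat\mu_u=(\hat\mu_{u-1}\hat R\Pi_b-C_*b)_+.$$
Suppose the input function is bounded by a constant. By Bernstein's inequality, the random error on a given cell exceeds $b$ with probability at most
$$2\exp(-cNb^{\kappa+2}/\lambda)\le2e^{-c\lambda^2}.$$
Here we used $N\ge a^{-1-\kappa/2}$ and $\kappa\ge1$. The averaging error is $O(b)$ by (5).

Take $C_*$ large. Induction and a union bound show that, with probability at least $1-a^2$, all the residuals
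$$\xi_u=R\hat g_{u-1}-\hat g_u,\qquad e_u=\hat\mu_{u-1}R-\hat\mu_u$$
take values in $[0,2C_*b]$. The induction closes because non-negative residuals imply
$$0\le\hat g_u\le R^ug\le1,\qquad0\le\hat\mu_u\le\mu R^u\le C.\tag{6}$$
From now on, condition on such an outcome of the third part.

**Step 2: Expansion.** Telescoping first $R^tg$ and then $\mu R^{t-u}$ gives
$$\theta=\langle\mu,\hat g_t\rangle+\sum_{u=1}^t\langle\hat\mu_{t-u},\xi_u\rangle+\sum_{\substack{u,v\ge1\\u+v\le t}}\langle e_vR^{t-u-v},\xi_u\rangle.\tag{7}$$
The first term is known. In each term of the first sum, replace the $R$ inside $\xi_u$ by $\hat R$ from the fourth part. This estimate is unbiased. By (6) and $p\le2\rho$, its variance is at most $CN^{-1}\langle\hat\mu_{t-u},R\hat g_{u-1}\rangle\lesssim\eta\theta$.

Fix a term of the second sum, and put $w=t-u-v$. Insert averaging operators, called *links*:
$$\Theta(e,\xi)=\langle e\,\Pi^{(0)}R\,\Pi^{(1)}\cdots R\,\Pi^{(w)},\xi\rangle.$$
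If $w=0$, the only link is $\Pi_a$. If $w\ge1$, the two outer links are $\Pi_{a/\sqrt b}$ and the inner links are $\Pi_{a/b}$. These three kinds have at most $CD$, $\lambda^CD^{3/4}$ and $\lambda^CD^{1/2}$ cells, respectively. All their grids refine that of $\Pi_b$.

**Step 3: Bias.** Let $e\in\{e_v,\hat\mu_{v-1}R\}$ and $\xi\in\{\xi_u,R\hat g_{u-1}\}$. These functions are non-negative and bounded, and they satisfy $\operatorname{osc}_\alpha\lesssim\alpha$ for $\alpha\le b$. By (6), $\langle eR^w,\xi\rangle\le\theta$. Removing the links one at a time and using (5),
$$|\Theta(e,\xi)-\langle eR^w,\xi\rangle|\lesssim\begin{cases}a^2,&w=0,\\[2pt]\dfrac{a^2}b\big(\|e\|_\infty+\|\xi\|_\infty\big)+(w-1)\dfrac{a^2}{b^2}\|e\|_\infty\|\xi\|_\infty,&w\ge1.\end{cases}\tag{8}$$
For $(e,\xi)=(e_v,\xi_u)$, this is $O(ta^2)$.

The expression $\Theta(e_v,\xi_u)$ contains $w+2\le t$ copies of $R$. Number them from $0$, inside $e_v$, to $w+1$, inside $\xi_u$. Link $l$ joins copies $l$ and $l+1$. Divide the fourth part into $w+2$ batches of size $m\gtrsim N/t$, and replace each copy by its own $\hat R_l$. By independence, the result $\hat\Theta$ has mean $\Theta(e_v,\xi_u)\ge0$.

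**Step 4: Variance.** Expanding in the centered measures $\hat R_l-R$ gives
$$\hat\Theta-\mathbb E\hat\Theta=\sum_{\emptyset\ne V\subseteq\{0,\dots,w+1\}}\int h_V\,d\bigotimes_{l\in V}(\hat R_l-R),\qquad h_V\ge0.$$
The terms are orthogonal. Since $p\le2\rho$ and $\gamma\le1/4$, the second moment of term $V$ is at most
$$(4/m)^{|V|}\,\|h_V\|_\infty\int h_V\,\rho^{\otimes V}.$$
The integral equals $\Theta(e^V,\xi^V)$. Here $e^V=\hat\mu_{v-1}R$ if $0\in V$, and $e^V=e_v$ otherwise. Likewise $\xi^V=R\hat g_{u-1}$ if $w+1\in V$, and $\xi^V=\xi_u$ otherwise.

The function $h_V$ is a product of a left factor, a right factor, and one kernel density between each two successive elements of $V$. These factors are bounded as follows.

- The left factor is $O(1)$, and it is $O(b)$ if $0\notin V$. The same holds for the right factor with $w+1$ in place of $0$.
- Between adjacent elements $l,l+1$, the density is at most the number $D_l$ of cells of link $l$.
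- Between non-adjacent elements, the kernel contains a copy of $R$, so its density is $O(1)$.

Let $z$ count the indices among $0,w+1$ that are missing from $V$. The second moment of term $V$ is then at most
$$c_V\,b^z\,\Theta(e^V,\xi^V),\qquad c_V=(C/m)^{|V|}\prod_{l:\ l,l+1\in V}D_l.$$
By (8),
$$b^z\Theta(e^V,\xi^V)\lesssim\begin{cases}\theta+ta^2,&w=0\text{ or }z\ge1,\\ \theta+a^{3/2}+(w-1)a,&w\ge1\text{ and }z=0.\end{cases}\tag{9}$$

It remains to sum the $c_V$. Assumption (2) gives $1/N\le\eta$ and $\sqrt D/N\le\sqrt\eta$. If $w=0$, it follows at once that $\sum_Vc_V\lesssim t^2\eta$.

If $w\ge1$, divide $V$ into maximal blocks of consecutive indices. A block of size $\ell$ contains $o\le\min\{2,\ell-1\}$ outer links. Its factor in $c_V$ is at most
$$\lambda^{C\ell}N^{-\ell}D^{(\ell-1)/2+o/4}\le\lambda^{C\ell}\eta^{(\ell+1)/2-o/4}\le\lambda^{C\ell}\eta^{(\ell+3)/4}.$$
So a set with $\beta$ blocks has $c_V\le\lambda^{C|V|}\eta^{(|V|+3\beta)/4}$. There are at most $t^\ell$ sets of size $\ell$, and $t\lesssim\lambda$. Since $\eta\le a^2$, the sums over sizes decay geometrically.

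Singletons contribute $O(t^2\eta)$, and all larger sets together contribute at most $\lambda^C\eta^{5/4}\le\eta$. Again $\sum_Vc_V\lesssim t^2\eta$.

A set with $z=0$ either contains all $w+2$ indices or has at least two blocks. The sum of $c_V$ over these sets is at most $\lambda^C\eta^{3/2}$ if $w=1$, and at most $\lambda^C\eta^{7/4}$ if $w\ge2$. In both cases, multiplying by the excess $a^{3/2}+(w-1)a$ in (9) gives at most $\lambda^C\eta a^{5/2}\le\eta a^2$. Therefore
$$\operatorname{Var}\hat\Theta\lesssim t^3\eta(\theta+a^2).$$

Let $\hat\theta$ be the sum of the estimates of the $O(t^2)$ terms in (7). Each has non-negative mean. Adding their biases and their standard deviations proves the lemma. ∎

### A.9 Proof of Theorem 4

**Upper bound.** It suffices to obtain expected error $O(\varepsilon)$ under (2) and then rescale $\varepsilon$. The exceptional events for $\sigma$ and in Lemma 4 contribute $O(\varepsilon)$.

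*The histogram.* From the second part, form the histogram of $p$ on $\mathbb U^2$ with side $\delta\asymp\varepsilon^{1/s}$. Its bias is $O(\varepsilon)$. The $L^1$ norm of the random error in one row has mean $O((N\delta^{2n})^{-1/2})=O(\varepsilon)$.

Resampling one observation changes this norm by $O(1/(N\delta^n))$, and does so with probability at most $2\delta^n$. By the Efron–Stein inequality, its variance is $O(1/(N\delta^n))$. The variances of the $\delta^{-n}$ rows sum to $O(\varepsilon^2)$, so the largest row error also has mean $O(\varepsilon)$.

Subtract $\gamma AB$, divide by $1-\gamma$, and replace each row by a nearest probability density. This gives a Markov kernel $\tilde R$ with $\mathbb E\|\tilde R-R\|=O(\varepsilon)$.

*The matrices.* For $t\le t_{\max}$, obtain $\hat G_t$ and $\bar G_t$ by normalizing the rows with entries $\hat\theta_++a^2$ and $\bar\theta+a^2$. For larger $t$, let both be the identity. Let $\mathsf h_t$ be the largest Hellinger distance between corresponding rows of $\hat G_t$ and $\bar G_t$.

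In any norm, the distance between $u/\|u\|$ and $v/\|v\|$ is at most $2\|u-v\|/\|v\|$. Apply this in $\ell^1$ to the rows and in $\ell^2$ to their square roots. The rows with entries $\bar\theta+a^2$ have sum at least $1/2$. Also $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ and $\theta+a^2\lesssim(1+t)^3(\bar\theta+a^2)$. Lemma 4 therefore gives, for $t\le t_{\max}$,
$$\|\bar G_t-G_t\|\lesssim(1+t)^3a^2,\qquad\mathbb E\,\mathsf h_t^2\lesssim(1+t)^{10}\eta.$$

*The beliefs.* Define $\hat P_k$ by substituting $\tilde R$ and $\hat G_t$ in (3). The means of $t_0$ and $t_m$ are at most $1/\gamma$. The expected number of interior gaps of length $t$ is at most $K(1-\gamma)^t$.

Compare $G$ with $\bar G$ by telescoping, and compare $\bar G$ with $\hat G$ by the Hellinger bound for path laws. Jensen's inequality over the coins gives
$$\max_{k\le K}\|\hat P_k-P^k\|\le\frac2\gamma\|\tilde R-R\|+K\sum_t(1-\gamma)^t\|\bar G_t-G_t\|+2\Big(K\sum_t(1-\gamma)^t\mathsf h_t^2\Big)^{1/2}.$$
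Since $(1-\gamma)^{t_{\max}}\le a^2$, the expectation is $O(\varepsilon+Ka^2+\sqrt{K\eta})=O(\varepsilon)$.

*The model.* By the Arzelà–Ascoli theorem, $\mathcal H$ contains a finite $\varepsilon/K$-net. Choose $P_*$ in this net to minimize $\max_{k\le K}\|P_*^k-\hat P_k\|$. By (1) and the triangle inequality,
$$\operatorname{err}_K(P_*,P)\le\varepsilon+2\max_{k\le K}\|\hat P_k-P^k\|.$$
Return the model of $P_*$ from Theorem 2.

**Lower bound, first term.** Fix a nonzero Lipschitz function $\psi$ supported inside the unit cube, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j$ be its rescaled copies on disjoint cubes of side $\delta$. For $\alpha=c\delta^s$, every function $\alpha\sum_j\omega_j\psi_j$ with $|\omega_j|\le1$ has Hölder constant at most $1/2$.

Take $\asymp\delta^{-n}$ cubes and consider
$$p(x,y)=1+\alpha\sum_{i,j}\omega_{ij}\psi_i(x)\psi_j(y),\qquad\omega_{ij}=\pm1.$$
Changing one sign changes $p$ by order $\alpha\delta^{2n}$ in $L^1(\mathbb U^2)$. The Kullback–Leibler divergence between the two sample laws is $O(N\alpha^2\delta^{2n})$. If this is bounded, Assouad's lemma (Tsybakov 2009, Theorem 2.12) shows that every estimator misses a constant fraction of the signs in expectation. Its $L^1(\mathbb U^2)$ risk, and hence its risk at $k=1$, is then at least $c\alpha$. Taking $\alpha=C\varepsilon$ gives $N^\star\gtrsim\varepsilon^{-2-2\kappa}$.

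This term dominates the other two if $K\le1/\varepsilon$. We may therefore assume that $K$ and $N$ are large.

**Reduction to testing.** In the family (4), put $\ell=\int wz$. Let $V$ count the visits to $\mathsf Z$ before time $K$ when absorption is switched off. Its law depends only on $\bar w\le1/3$, and
$$P^K(x^0,\mathsf B)=1-\mathbb E(1-\ell/\bar w)^V.$$
We have $\mathbb EV\ge(K-1)\bar w(1-\bar w)$ and $\mathbb EV(V-1)\le K^2\bar w^2$. Hence, for $\ell\le1/(4K)$, the derivative of this probability in $\ell$ is at least
$$(K-1)(1-\bar w)-\ell K^2\ge K/4.$$

Suppose two hypotheses have the same $\bar w$, and their values of $\ell$ lie in this range and differ by at least $80\varepsilon/K$. By Markov's inequality, an estimator with risk $\varepsilon$ distinguishes them with error probability at most $1/10$. Their data laws must therefore have Hellinger distance bounded below by a constant.

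Let $\chi:\mathbb U\to[0,1]$ be $9$-Lipschitz, supported in $\mathsf Z$, and equal to one for $4/9\le x_1\le5/9$.

**Second term.** Take $w=\chi/9$, and compare $z=\chi/K$ with $z=(1+C\varepsilon)\chi/K$. For large $C$, the values of $\ell$ have the required separation. One observation has $\mathsf h^2\lesssim\varepsilon^2/K$, so $N^\star\gtrsim K/\varepsilon^2$.

**Third term.** Put $b=1/(4\sqrt K)$, and choose $\delta$ so that $\alpha^2=C\varepsilon/K$. Then $\alpha\le b/2$ for small $\varepsilon$. Place $\asymp\delta^{-n}$ disjoint cubes $J_j$ of side $\delta$ in $\{\chi=1\}$. With independent uniform signs $\omega_j$, define two hypotheses by
$$w=b\chi+\alpha\sum_j\omega_j\psi_j,\qquad z=b\chi\pm\alpha\sum_j\omega_j\psi_j.$$
They have the same $\bar w$. The value
$$\ell=b^2\int\chi^2\pm\alpha^2\sum_j\int\psi_j^2$$
does not depend on $\omega$, is at most $1/(4K)$, and has the required separation for large $C$.

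Give the tester a Poisson number of observations with mean $2N$. This includes at least $N$ observations with probability close to one. Given the signs, the restrictions of the data to the regions $\{x_1<1/3\}\times J_j$ and $J_j\times\mathbb U$ are all independent. The remaining data carry no information about the signs or the hypothesis.

Fix $j$. Let $f_\pm$ and $g_\pm$ be the laws of these two restrictions when $\psi_j$ has coefficient $\pm\alpha$ in $w$ and in $z$, respectively. Comparing intensities gives
$$\mathsf h^2(f_+,f_-)+\mathsf h^2(g_+,g_-)\lesssim N\alpha^2\delta^n/b.$$
Write $f_\pm=\bar f\pm\tilde f$ and $g_\pm=\bar g\pm\tilde g$. After averaging over $\omega_j$, the pair of restrictions has law $\bar f\bar g\pm\tilde f\tilde g$ under the two hypotheses. The squared Hellinger distance between these laws is at most
$$2\int\frac{\tilde f^2}{\bar f}\int\frac{\tilde g^2}{\bar g}\le2\,\mathsf h^2(f_+,f_-)\,\mathsf h^2(g_+,g_-)\lesssim\Big(\frac{N\alpha^2\delta^n}b\Big)^2.$$
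The pairs are independent over $j$. Summing, the full data laws satisfy
$$\mathsf h^2\lesssim\frac{N^2\alpha^4\delta^n}{b^2}\asymp N^2\,\frac{\varepsilon^2}K\Big(\frac\varepsilon K\Big)^{\kappa/2}.$$
This must be bounded below by a constant, so $N^\star\gtrsim(\sqrt K/\varepsilon)(K/\varepsilon)^{\kappa/4}$. The largest of the three lower bounds is at least a third of their sum, which completes the proof. ∎
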